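# Provably Optimal Reward Pretraining for Learning Beyond the Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood of a soft-optimal expert equals the true reward up to shaping. A reward pretrained by behavioral cloning can therefore be used to find the optimal policy, which may be far better than the expert. Existing guarantees for this task assume that the demonstrations cover the optimal policy. We remove this assumption and determine the minimax rate.

Let $B$ bound the difference between the soft and the ordinary optimal value at the states that an optimal policy visits. For $B>1$ and a long enough horizon $H$, the minimax regret with $N$ demonstrations and a policy class $\Pi$ is of order $H(\log|\Pi|/N)^{1/(1+B)}$. The usual $N^{-1/2}$ rate thus fails as soon as $B$ exceeds one nat. If $\Pi$ also contains an optimal policy, a guarded version of the pretrained reward attains our rate from the demonstrations alone. Known transitions and true reward labels do not improve it, and online reward feedback together with expert queries lowers $1+B$ by at most $\log 2$. Without a bound on $B$, regret $\varepsilon$ with $A$ actions takes $(H/\varepsilon)^{(1+o(1))H\min\{1,\log A\}}$ demonstrations, even with six states.

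## 1 Introduction

Imitation learning (IL) trains an agent from demonstrations when no reward is available. Its two main families are behavioral cloning (BC) and adversarial imitation learning (AIL). Both aim to reproduce the expert's performance, and their theory bounds the imitation gap (Rajaraman et al., 2020; Foster et al., 2024).

In the standard maximum-entropy model (Ziebart et al., 2008), however, the expert is noisy. Its value can fall short of the optimum by an amount of order $H$, and a perfect imitator inherits this loss. The prospect of recovering it is one of the main reasons to learn a reward.

Xu et al. (2026) recently proposed CoPT-AIL, which pretrains the reward as $\log\pi^{\mathrm{BC}}$. They observe that $\log\pi^{\mathrm E}$ is a shaping of the true reward, so it ranks all policies correctly. Their algorithm uses the pretrained reward as an initialization. Their analysis controls its error for one policy, in tabular MDPs, through a concentrability coefficient. This leaves open how much the pretrained reward is worth: *how close to optimal can it take a learner who has $N$ demonstrations?*

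This paper answers that question with general policy classes and no coverage assumption. We make three contributions.

- First, we show that soft optimality itself provides coverage. The density ratio of the optimal policy to the expert has a Pareto tail of index $1/B$ (Proposition 1). Maximizing $\log\pi^{\mathrm{BC}}$ directly fails to exploit this, and can have regret of order $H/\log N$ (Proposition 2).

- Second, we derive GuardPT, which turns the pretrained reward into a lower confidence bound on the value of every policy. It attains regret of order $H(\log|\Pi|/N)^{1/(1+B)}$. Whatever $B$ is, it also competes with the expert and with every policy the expert covers (Theorem 1).

- Finally, we prove that this rate is optimal, even for learners with much more information (Theorem 2). In exactly the expert model of Xu et al. (2026), we determine the worst-case number of demonstrations, including the leading constant of its exponent (Theorem 3).

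## 2 Preliminaries

**Markov Decision Process.** We consider episodic MDPs with horizon $H$, a finite but arbitrarily large state space, transitions $P_h$, and rewards $r^\star_h(s,a)\in[0,1]$. Each state has a known nonempty set of at most $A$ actions, which may depend on the step. A state with one action can model termination.

Policies may depend on the history. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, we write $\pi(\tau)$ for the product of the probabilities that $\pi$ gives to its actions. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the law of $\tau$ and its expectation, and $V^\pi$ for the expected total reward. The optimal values are $V^\star_h$, $Q^\star_h$ and $V^\star$, and $\pi^\star$ is a fixed deterministic optimal policy. Logarithms are natural, and $\precsim$ hides universal constants.

**Soft-Optimal Expert.** The learner receives $N$ independent trajectories $\tau^1,\dots,\tau^N$ of the expert

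$$\pi^{\mathrm E}_h(a|s)=\exp\big(Q^{\rm soft}_h(s,a)-V^{\rm soft}_h(s)\big).\tag{1}$$

Here $Q^{\rm soft}_h=r^\star_h+P_hV^{\rm soft}_{h+1}$, $V^{\rm soft}_h(s)=\log\sum_a\exp Q^{\rm soft}_h(s,a)$, and $V^{\rm soft}_{H+1}=0$. We put $V^{\rm soft}=\mathbb E[V_1^{\rm soft}(s_1)]$. All soft values lie in $[0,\Lambda]$, where

$$\Lambda:=H(1+\log A).$$

We measure an output $\hat\pi$ by its *regret* $V^\star-V^{\hat\pi}$. This is at least its imitation gap $V^{\pi^{\mathrm E}}-V^{\hat\pi}$.

**Behavioral Cloning.** Given a finite class $\Pi$ containing $\pi^{\mathrm E}$, BC returns

$$\pi^{\mathrm{BC}}\in\arg\max_{\pi\in\Pi}\sum_{i=1}^N\log\pi(\tau^i).$$

Its error is measured by $D_{\rm H}^2(\pi,\pi')=\sum_\tau\big(\sqrt{\mathbb P^\pi(\tau)}-\sqrt{\mathbb P^{\pi'}(\tau)}\big)^2$.

**Reward Pretraining.** Let $c_h=-\log\pi^{\mathrm E}_h(a_h|s_h)\ge0$. We call $L=\sum_hc_h=-\log\pi^{\mathrm E}(\tau)$ the *surprisal* of $\tau$. Let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h,a_h)$. By Eq. (1),

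$$c_h=V_h^{\rm soft}(s_h)-r_h^\star(s_h,a_h)-\mathbb E[V^{\rm soft}_{h+1}(s_{h+1})\mid\mathcal F_h].$$

Telescoping gives, for every policy $\pi$,

$$\mathbb E^\pi\Big[\sum_{t\ge h}c_t\,\Big|\,\mathcal F_h\Big]=V^{\rm soft}_h(s_h)-\mathbb E^\pi\Big[\sum_{t\ge h}r^\star_t(s_t,a_t)\,\Big|\,\mathcal F_h\Big]\le\Lambda.\tag{2}$$

In particular,

$$V^\pi=V^{\rm soft}-\mathbb E^\pi[L].\tag{3}$$

This is the shaping identity used by Xu et al. (2026). Their pretrained reward $\log\pi_h^{\mathrm{BC}}(a|s)$ replaces $L$ by $\hat L=-\log\pi^{\mathrm{BC}}(\tau)$.

## 3 The Critical Role of Coverage in Reward Pretraining

BC is accurate where the expert goes, but the learner needs an accurate reward where the optimal policy goes. We show that one number controls this mismatch.

**Definition 1 (Softness).** The expert is *$B$-soft* if $V^{\rm soft}_h(s)-V^\star_h(s)\le B$ at every pair $(h,s)$ that $\pi^\star$ visits with positive probability.

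The difference $V^{\rm soft}_h-V^\star_h$ is the familiar bias of entropy regularization. It is at most the expert's remaining entropy, so every expert is $(H\log A)$-soft. By Eq. (2), it also equals the expected surprisal of the optimal actions from step $h$ onward. If the expert rarely deviates from $\pi^\star$ at any single step, it is roughly the expected number of deviations along an optimal run.

**Proposition 1.** *If the expert is $B$-soft with $B>0$, then for all $x\ge0$ and all events $E$,*

$$\mathbb P^{\pi^\star}(L>x)\le e^{1-x/B},\qquad \mathbb P^{\pi^\star}(E)\le4\,\mathbb P^{\pi^{\mathrm E}}(E)^{1/(1+B)}.$$

The proof is in Appendix A.1. A concentrability assumption would give a linear relation between the two probabilities. Soft optimality gives a power relation, in every MDP and with no further assumption.

The pretrained reward does not benefit from this on its own, because a planner can exploit its errors.

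**Proposition 2.** *Let $k=\lceil\log_2(2N)\rceil$ and $H\ge4k+1$. There is an instance with $A=2$, $|\Pi|=2$ and a $1$-soft expert with the following property. With probability at least $1/2$, there is a likelihood maximizer $\pi^{\mathrm{BC}}$ for which every optimal policy of the reward $\log\pi^{\mathrm{BC}}$ has regret at least $(H-1)/(5k)$.*

The proof is in Appendix A.2. The two propositions suggest using the pretrained reward only on trajectories that the BC policy itself covers.

## 4 Guarded Reward Pretraining for Learning Beyond the Expert

We first construct the guarded reward. We then bound its regret and prove matching lower bounds.

### 4.1 Method

We modify the pretrained return $-\hat L$ in two steps. The first makes it bounded. For $\ell\ge0$, put

$$\Gamma=\ell+2\Lambda,\qquad U(x)=\big[\Gamma-x-(x-\ell)_+\big]_+ .$$

The function $U$ equals $\Gamma-x$ on $[0,\ell]$ and vanishes from $\ell+\Lambda$ onward. This clipping never overestimates a policy, because by Eq. (2) the expected future surprisal never exceeds $\Lambda$.

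The second step penalizes poorly covered trajectories. For a policy $\pi$, define the true and estimated density ratios

$$W=\frac{\pi(\tau)}{\pi^{\mathrm E}(\tau)},\qquad \hat W=\frac{\pi(\tau)}{\pi^{\mathrm{BC}}(\tau)}.$$

For $\gamma\in(0,1]$, the *guarded return* is

$$R(\tau)=\big[U(\hat L)-4\Gamma\gamma\hat W\big]_+ .\tag{4}$$

When $\pi^{\mathrm{BC}}(\tau)=0$, we set $R$ and all its multiples to zero. The penalty is a clipped form of the $\chi^2$ regularizer of Huang et al. (2025b). Along the trajectories of a deterministic policy, $\hat W=e^{\hat L}$, so $R$ depends only on the accumulated pretrained reward.

The algorithm has two modes, each with a candidate set $\mathcal C$ and an estimate $\hat R$.

- **Planning mode.** The transitions are known, which corresponds to the exact policy evaluation of Xu et al. (2026). The set $\mathcal C$ contains all policies, and $\hat R=\mathbb E^\pi[R]$.
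- **Offline mode.** The transitions are unknown and there is no interaction. Here $\mathcal C=\Pi$ and $\hat R=\frac1N\sum_i\hat W(\tau^i)R(\tau^i)$.

> **Algorithm 1: Guarded Reward Pretraining (GuardPT)**
>
> **Input:** demonstrations, class $\Pi$, confidence $\delta\in(0,1)$.
>
> 1. Compute $\pi^{\mathrm{BC}}$.
> 2. Set $\mathcal G=\{2^{-j}:0\le j\le\log_2(2N)\}\times\{\log N,\Lambda\log N\}$ and $\beta=\frac2N\log\frac{2|\Pi||\mathcal G|}{\delta}$.
> 3. For $\pi\in\mathcal C$ and $(\gamma,\ell)\in\mathcal G$, set $\mathrm{Score}(\pi,\gamma,\ell)=\hat R-\Gamma-4\Gamma\beta/\gamma$.
>
> **Output:** the policy $\hat\pi$ of a triple with the largest score.

The next proposition bounds the relative policy evaluation error of all candidates at once. It involves no concentrability coefficient.

**Proposition 3.** *In either mode, with probability at least $1-\delta$, all $\pi\in\mathcal C$ and $(\gamma,\ell)\in\mathcal G$ satisfy*

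$$0\le V^\pi-V^{\rm soft}-\mathrm{Score}(\pi,\gamma,\ell)\le\mathbb E^\pi(L-\ell)_++10\Gamma\,\mathbb E^\pi\min\{1,\gamma W\}+\frac{15\Gamma\beta}{\gamma}.\tag{5}$$

*On this event, the right side also bounds $V^\pi-V^{\hat\pi}$.*

The proof is in Appendix A.3. In planning mode it uses only $D_{\rm H}^2(\pi^{\mathrm{BC}},\pi^{\mathrm E})\le\beta$. It therefore applies to any pretrained policy with such a guarantee, including one from an infinite or misspecified class.

### 4.2 Theoretical Analysis

**Theorem 1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies all of the following.*

*(i) If the expert is $B$-soft with $B\ge1$, and $\pi^\star\in\mathcal C$, then*

$$V^\star-V^{\hat\pi}\precsim\kappa\,(\Lambda+\log N)\,\beta^{1/(1+B)},\qquad\kappa:=\min\Big\{\frac B{B-1},\log(eN)\Big\}.$$

*(ii) For every $\pi\in\mathcal C$,*

$$V^\pi-V^{\hat\pi}\precsim\Lambda\log(eN)\sqrt{\beta\,\mathbb E^\pi[W]}.$$

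*(iii) In planning mode, suppose that the expert is $B$-soft with $B>1$. Let $\Delta=\max_{h,s}\big(V^\star_h(s)-V^{\pi^{\mathrm E}}_h(s)\big)$. For every $\varepsilon\in(0,\Delta]$,*

$$V^\star-V^{\hat\pi}-\varepsilon\precsim\Lambda\log(eN)\sqrt{\frac{B}{B-1}\Big(\frac{e\Delta}{\varepsilon}\Big)^{B-1}\beta}.$$

The proof is in Appendix A.4. The algorithm does not know $B$, which costs only a $\log\log N$ term in $\beta$. If $B$ is known, part (i) holds with a grid of one point, and this term disappears.

Part (ii) needs no bound on $B$. Taking $\pi=\pi^{\mathrm E}$ gives an imitation gap of order $N^{-1/2}$, up to logarithms. With deterministic transitions, the policy that plays the best of $M$ expert rollouts has $W\le M$, so planning mode competes with it too.

Part (iii) is useful when the expert is already good. Up to logarithms and the factor $B/(B-1)$, regret $2\varepsilon$ takes $(\Lambda/\varepsilon)^2\log|\Pi|$ demonstrations times $(e\Delta/\varepsilon)^{B-1}$.

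The next theorem shows that part (i) cannot be improved.

**Theorem 2.** *Let $B\ge1$ and $A=2$. In each case below, there is a family of instances with $B$-soft experts and common transitions known to the learner. The class $\Pi$ contains the expert and an optimal policy of each instance. Every learner incurs the stated regret with probability at least $1/5$ on some instance.*

*(a) Let $1\le d\le N$ be an integer, $t=1+\frac{\log(N/d)}{1+B}$ and $H\ge\max\{20,8B,2t^2\}$. The learner receives $N$ demonstrations, together with the true rewards and the expert's action probabilities at all demonstrated states. Then $|\Pi|\le2^{d+1}$ and*

$$V^\star-V^{\hat\pi}\ge\frac H{200}\Big(\frac dN\Big)^{1/(1+B)}.$$

*(b) Let $H\ge2\log_2(16N)$. The learner runs $N$ adaptively chosen episodes, and sees the true rewards and the expert's action probabilities at every state it visits. Then $|\Pi|\le16N$ and*

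$$V^\star-V^{\hat\pi}\ge\frac H{200}\,N^{-1/(1+B-\log2)}.$$

The proof is in Appendix A.5. Suppose that $B\ge2$ and $H\ge\log N$, in addition to the conditions of part (a). Then, at confidence $0.9$, the minimax regret is

$$\Theta\Big(H\big(\log|\Pi|/N\big)^{1/(1+B)}\Big)$$

with universal constants. The upper bound uses neither rewards nor transitions, while the lower bound grants both. In the minimax sense, the pretrained reward is as good as true reward labels on the demonstrations.

**The transition at one nat.** For $\log2\le B\le1$, the rate in $N$ is $N^{-1/2}$ up to logarithms. The upper bound is Theorem 1 with $B=1$. For the lower bound, take a single decision with rewards $(x,0)$ or $(0,x)$, where $x=N^{-1/2}$. Both experts are $(\log2)$-soft, and their KL divergence is $x\tanh(x/2)\le x^2/2$. By Pinsker's inequality, any learner has regret at least $x/2$ with probability at least $1/4$ on one of them.

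The slower rates for $B>1$ come from random transitions. With deterministic transitions, $L\le B$ along $\pi^\star$, and Theorem 1(ii) gives the rate $\sqrt{e^B\beta}$.

**Other temperatures.** The expert for $r^\star$ at temperature $T\le1$ is the expert in Eq. (1) for $r^\star/T$. Our upper bounds use the reward range only through $\Lambda$, so they apply to $r^\star/T$ with $\Lambda=H(1/T+\log A)$. The instances of Theorem 2 transfer after multiplying their rewards by $T$. The exponent is unchanged, with $B$ measured in units of $T$.

We finally drop the bound on $B$ and give every state the same actions, as in Xu et al. (2026).

**Theorem 3.** *Fix $A\ge2$. Consider instances with known transitions, $A$ actions at every state, and $\log|\Pi|\le e^H$. Let $N^\star(H,\varepsilon)$ be the smallest $N$ for which some learner has regret at most $\varepsilon$ with probability at least $0.9$ on all of them. If $H/\varepsilon\to\infty$ and $\log(H/\varepsilon)=o(H)$, then*

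$$N^\star(H,\varepsilon)=\Big(\frac H\varepsilon\Big)^{(1+o(1))\,H\min\{1,\log A\}}.$$

*The lower bound holds with six states and two candidate rewards, even if the demonstrations are labeled with true rewards.*

The proof is in Appendix A.6. Constant regret thus takes $H^{\Theta(H)}$ demonstrations in an MDP that has at most $(6A)^H$ trajectories. The expert in this construction reaches the decisive state far less often than a uniformly random policy does.

## 5 Related Work

**Imitation Learning.** Rajaraman et al. (2020) and Foster et al. (2024) give minimax rates for matching the expert. Joshi et al. (2025) compete with the demonstrator under a reward class assumption, and Sriraman et al. (2026) study on-policy learning from noisy expert feedback. Watson et al. (2023) and Xu et al. (2026) initialize imitation with a log-likelihood reward. Our benchmark is the optimal policy for the reward that the expert softly optimizes.

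**Inverse Reinforcement Learning.** The relation between log-probabilities and rewards goes back to Hotz and Miller (1993); see also Ng et al. (1999) and Cao et al. (2021). The closest results to ours are those of Li et al. (2023) and Zhu et al. (2023). They learn near-optimal policies from dynamic discrete choice or maximum-entropy data by pessimism, with $N^{-1/2}$ bounds that depend on a coverage coefficient. Theorem 2 shows that no such rate holds uniformly over $B$-soft experts once $B>1$.

Schlaginhaufen and Kamgarpour (2026) prove a $1/N$ rate for the trajectory KL divergence with linear rewards. Our results give the sharp conversion of such an estimation error into regret. Huang et al. (2025a) maximize a model's own log-likelihood, with the model itself defining the target.

**Coverage and Techniques.** Chen et al. (2025) advocate the tail of the density ratio as a measure of coverage. Heavy-tailed ratios are known to cause slow rates in causal inference (Khan and Tamer, 2010). Here the tail is derived from the expert model, and its index is shown to be sharp. Lemma 1 is the classical estimate for increasing processes with bounded potential (Garsia, 1973). The offline estimator follows the one-sided importance weighting of Gabbianelli et al. (2024). Theorem 2(b) adapts the hidden-leaf tree of Kearns et al. (2002), with leaves chosen to have equal soft values.

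## 6 Conclusion

A reward pretrained by BC can take a learner to the optimal policy without a coverage assumption. The cost is set by the bias $B$ of entropy regularization: for $B>1$, halving the regret multiplies the number of demonstrations by $2^{1+B}$. GuardPT attains this rate, and neither transitions nor reward labels improve it.

Our results are statistical. We do not claim that the maximization in Algorithm 1 takes polynomial time, and we report no experiments. The interactive lower bound leaves a gap of $\log2$ in the exponent. It also uses many states, so it does not exclude larger gains from interaction in small or structured MDPs.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

For $\pi=\pi^\star$, the conditional expectation in Eq. (2) equals $V_h^{\rm soft}(s_h)-V^\star_h(s_h)\le B$ almost surely. Lemma 1 gives the first claim.

Since $\pi^\star$ is deterministic, $\mathbb P^{\pi^\star}(\tau)=e^{L}\,\mathbb P^{\pi^{\mathrm E}}(\tau)$ on its support. Splitting $E$ according to whether $L\le x$ gives

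$$\mathbb P^{\pi^\star}(E)\le e^x\,\mathbb P^{\pi^{\mathrm E}}(E)+e^{1-x/B}.$$

Take $e^{-x}=\mathbb P^{\pi^{\mathrm E}}(E)^{B/(1+B)}$, or let $x\to\infty$ if this probability is zero. ∎

### A.2 Proof of Proposition 2

Let $m=H-1$ and $p=1/(2k)$. The MDP is as follows.

- At the initial state, action 1 pays $0$ and leads to $\mathsf g$. Action 2 pays $0.4$ and leads to $\mathsf c$ with probability $p$ and to $\mathsf g$ otherwise.
- The state $\mathsf g$ is absorbing, has one action, and pays $\log2$ per step.
- At $\math[The reply was cut off at the length limit.]
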